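\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}[thm]{Problem}
\newenvironment{pf}{\par\noindent\textit{Proof: }}{\hfill$\square$\par\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}
\title{The Reference Bus and the Scalability of Distributed LQR Control\\
of a Lossless Multilevel Power System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed linear quadratic regulator of Wu, van Schuppen, and Lin feeds back phase angles measured relative to a reference bus. This paper shows that the regulator can destabilize a stable power system, and that the location of the reference bus governs how its robustness scales. We consider all lossless radial networks which satisfy the open-loop stability conditions of those authors, with voltage dynamics and without a bound on the line susceptances. Suppose that there are at most $n$ buses, that the depth is at most $D\ge2$, and that the reference bus has depth $r$. The largest relative mismatch of the bus parameters for which closed-loop stability is guaranteed is then of exact order $n^{-(h-2)/(2h-2)}$, where $h=D+r$. For three levels, this order is $1$, $n^{-1/4}$, or $n^{-1/3}$ when the reference bus is at the top, middle, or bottom level. We also derive an explicit stability condition which allows arbitrarily strong lines, and local cost weights which guarantee stability for all these networks.
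\end{abstract}
\begin{quote}
power distribution network; distributed control; reference bus; scalable stability.
\end{quote}

\section{Introduction}
A future distribution network may contain too many energy storage systems for one central controller. Wu, van Schuppen, and Lin \cite{WSL} therefore organize the network in levels and give each bus a linear quadratic regulator (LQR) designed for that bus in isolation. They prove local stability of the open-loop system under explicit conditions. Their closed-loop stability results for the distributed controller, and their performance bound, assume that the closed-loop matrix is Hurwitz. Their sufficient condition for this property is a norm bound on the coupling terms.

The local state in \cite{WSL} contains the phase angle relative to a reference bus, which is introduced as a choice of coordinates. Once this angle is fed back, the choice affects the dynamics. Every bus is pulled towards the reference bus, and the reference bus feels no reaction. In mechanics, such one-way forces are a classical cause of flutter \cite{Bigoni}.

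Stability conditions which do not depend on the size of the network are known for frequency control \cite{Pates} and for models with voltage dynamics \cite{Niehues,Hallinan}. They concern bus controllers which use signals of their own bus, and so they do not cover the broadcast of a reference angle. Feedback of relative angles is optimized in \cite{WDJ} for a given network.

Loss of stability under network growth has been studied for consensus dynamics. It occurs for agents of order at least three, and for second-order agents with relative damping on directed rings and related graphs \cite{Tegling}. For hierarchical groups with absolute damping, bounded degrees, and bounded weights, suitable fixed gains preserve stability at every size \cite{Wang}. The authors of \cite{Wang} also suggest that scalability may be related to the height of the hierarchy. In asymmetric vehicle platoons with an independent leader, disturbances can grow exponentially along the platoon \cite{Herman}.

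However, these results do not say when the controller of \cite{WSL} preserves stability, or whether the reference bus matters. We answer both questions for lossless networks which satisfy the open-loop conditions of \cite{WSL}. The contributions are the following.
\begin{enumerate}
\item The exact order of the tolerable parameter mismatch of radial networks, for each depth $D\ge2$ and each level of the reference bus (Theorem \ref{thm:main}). It is independent of the size only for three levels with the reference bus at the top.
\item An explicit closed-loop stability condition without a weak-coupling requirement (Theorem \ref{thm:cert}), and local cost weights which always satisfy it (Corollary \ref{cor:match}).
\item Networks which are stable without control and unstable with it, including one on the 111-bus tree of \cite{WSL} (Theorem \ref{thm:unstable} and Proposition \ref{prop:111}).
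\end{enumerate}

Section \ref{sec:problem} states the problem. Section \ref{sec:linear} reduces the closed-loop eigenvalue problem to a scalar equation. Sections \ref{sec:stable} and \ref{sec:unstable} give conditions for stability and for instability, and Section \ref{sec:tolerance} combines them. Section \ref{sec:three} treats three-level systems with specific data, and Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
The network is a connected graph with bus set $\mathcal V$ and reference bus $g$. It is \emph{radial} if it is a rooted tree. The \emph{depth} of a bus is its distance from the root, and the depth of the network is the largest depth of a bus. Leaves may occur at any depth. Levels 5, 4, and 3 of \cite{WSL} have depths 0, 1, and 2.

\begin{defn}{\em Combined lossless power system \cite{WSL}.}
With $\theta_{ij}=\theta_i-\theta_j$, the dynamics of bus $i$ are
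\begin{equation}\label{model}
\begin{aligned}
\dot\theta_i&=\omega_i,\\
m_i\dot\omega_i&=-d_i\omega_i+P_i-\textstyle\sum_{j\in\mathcal V}b_{ij}v_iv_j\sin\theta_{ij}+u_{i,\omega},\\
\tau_i\dot v_i&=-k_iv_i+Q_i+\textstyle\sum_{j\in\mathcal V}b_{ij}v_iv_j\cos\theta_{ij}+u_{i,v}.
\end{aligned}
\end{equation}
Here $m_i,d_i,\tau_i,k_i>0$ and $b_{ii}\in\mathbb R$. For $i\ne j$, the susceptance $b_{ij}=b_{ji}$ is positive on lines and zero otherwise. A synchronous state is a solution with zero inputs of the form $\theta_i=\theta_i^*+\omega^*t$, $\omega_i=\omega^*$, $v_i=v_i^*>0$. The deviations from it are
\[
\widetilde\theta_i=\theta_{ig}-\theta_{ig}^*,\qquad
\widetilde\omega_i=\omega_i-\omega^*,\qquad
\widetilde v_i=v_i-v_i^*.
\]
\end{defn}

Let $\bm L$ be the Laplacian matrix with line weights $a_{ij}=b_{ij}v_i^*v_j^*\cos\theta_{ij}^*$. Let $\bm L_g$ be obtained by deleting row and column $g$, and put $\lambda=\lambda_{\min}(\bm L_g)$. Define matrices $\bm R$ and $\bm V$ by
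\begin{align*}
R_{ii}&=\textstyle\sum_j b_{ij}v_j^*\sin\theta_{ij}^*,&
R_{ij}&=b_{ij}v_i^*\sin\theta_{ij}^*\quad(i\ne j),\\
V_{ii}&=Q_i/(v_i^*)^2-b_{ii},&
V_{ij}&=-b_{ij}\cos\theta_{ij}^*\quad(i\ne j).
\end{align*}

\begin{assum}{\em Open-loop stability conditions \cite[Assumption 5.3]{WSL}.}\label{ass}
On every line $|\theta_{ij}^*|<\pi/2$, so that $\lambda>0$. Moreover $C_1<C_2$, where
\[
C_1=\|\bm R\|_F^2,\qquad
C_2=\lambda\min_{i\in\mathcal V}\Big(\frac{Q_i}{(v_i^*)^2}-\sum_{j\in\mathcal V}b_{ij}\cos\theta_{ij}^*\Big).
\]
\end{assum}

We call a network with such a synchronous state \emph{admissible}, and write $\nu=C_1/C_2\in[0,1)$. Its open-loop deviation system is locally asymptotically stable \cite[Theorem 5.8]{WSL}.

A network is \emph{unloaded} if $P_i=0$, $Q_i=k_i$, and $b_{ii}=-\sum_{j\ne i}b_{ij}$, with the synchronous state $\theta_i^*=0$, $\omega^*=0$, $v_i^*=1$. Then $\bm R=\bm0$ and $C_2=\lambda\min_ik_i>0$. Hence an unloaded network is admissible for all line susceptances and every reference bus.

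\begin{defn}{\em Distributed LQR control \cite[Section 6]{WSL}.}
Each bus $i\ne g$ applies the state feedback which minimizes
\[
\int_0^\infty\Big[(C_i^\theta\widetilde\theta_i)^2+(C_i^\omega\widetilde\omega_i)^2+(C_i^v\widetilde v_i)^2+u_{i,\omega}^2+u_{i,v}^2\Big]\mathrm dt
\]
for the isolated model $\dot{\widetilde\theta}_i=\widetilde\omega_i$, $m_i\dot{\widetilde\omega}_i=-d_i\widetilde\omega_i+u_{i,\omega}$, $\tau_i\dot{\widetilde v}_i=-k_i\widetilde v_i+u_{i,v}$. Bus $g$ does the same without the angle state. All weights are positive.
\end{defn}

The frequency and voltage problems separate, so unit input weights are no loss of generality. The Riccati equations give
\[
u_{i,\omega}=-m_i\alpha_i\widetilde\theta_i-(m_i\gamma_i-d_i)\widetilde\omega_i,\qquad
u_{i,v}=-f_i\widetilde v_i,
\]
where $f_i=(k_i^2+(C_i^v)^2)^{1/2}-k_i>0$ and
\begin{equation}\label{gains}
\alpha_i=\frac{C_i^\theta}{m_i}\ \ (i\ne g),\qquad \alpha_g=0,\qquad
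\gamma_i=\Big(\frac{d_i^2+(C_i^\omega)^2}{m_i^2}+2\alpha_i\Big)^{1/2}.
\end{equation}
We call the closed loop \emph{stable} if its linearization in the deviation variables is Hurwitz, and \emph{unstable} if it has an eigenvalue with positive real part. By Lyapunov's indirect method, the nonlinear deviation system is then locally asymptotically stable or unstable, respectively.

\begin{defn}{\em Mismatch tolerance.}\label{def:tol}
The data of bus $i$ are $(m_i,d_i,C_i^\theta,C_i^\omega)$. Fix positive nominal data $(m,d,C^\theta,C^\omega)$. A network has mismatch at most $\varepsilon$ if every datum of every bus lies between $1-\varepsilon$ and $1+\varepsilon$ times its nominal value.

Consider all admissible radial networks with at most $n$ buses, depth at most $D$, and reference bus at depth $r$. The tolerance $\varepsilon^*(n,D,r)$ is the supremum of those $\varepsilon\in[0,1/2]$ for which all such networks with mismatch at most $\varepsilon$ have a stable closed loop.
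\end{defn}

\begin{prob}{\em Scalability of the distributed controller.}
How does $\varepsilon^*(n,D,r)$ depend on the number of buses, the number of levels, and the level of the reference bus?
\end{prob}

\section{Linearized closed-loop power system}\label{sec:linear}
Throughout Sections \ref{sec:linear} and \ref{sec:stable}, the network is admissible. Put $\bm T=\diag(\tau_i/v_i^*)$ and $\bm H=\bm V+\diag(f_i/v_i^*)$. The linearized closed loop is
\begin{equation}\label{lin}
\begin{aligned}
\dot{\widetilde{\bm\theta}}&=\widetilde{\bm\omega}-\widetilde\omega_g\bm1,\qquad \widetilde\theta_g=0,\\
m_i(\dot{\widetilde\omega}_i+\gamma_i\widetilde\omega_i+\alpha_i\widetilde\theta_i)&=-(\bm L\widetilde{\bm\theta}+\bm R\widetilde{\bm v})_i,\\
\bm T\dot{\widetilde{\bm v}}&=-\bm H\widetilde{\bm v}-\bm R^\top\widetilde{\bm\theta}.
\end{aligned}
\end{equation}
Eliminating the voltages leads to the complex symmetric matrices
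\[
\bm E(s)=\bm R(s\bm T+\bm H)^{-1}\bm R^\top,\qquad \bm\Lambda(s)=\bm L-\bm E(s).
\]
We write $\bm x^\dagger$ for the conjugate transpose and $\jj$ for the imaginary unit.

\begin{lem}{\em Effect of the voltage dynamics.}\label{lem:volt}
For $\re s\ge0$, the matrix $\bm E(s)$ is defined, $\bm E(s)\bm1=\bm0$, and $\|\bm E(s)\|_2\le\nu\lambda$. For every complex vector $\bm x$, there are $a,a'\ge0$ with $\bm x^\dagger\bm\Lambda(s)\bm x=a+a's$.
\end{lem}
\begin{pf}
Gershgorin's theorem gives $\bm H\succeq\bm V\succeq(C_2/\lambda)\bm I$. Hence $\|(s\bm T+\bm H)^{-1}\|_2\le\lambda/C_2$ and $\|\bm E\|_2\le C_1\lambda/C_2$. The columns of $\bm R$ sum to zero, so $\bm E\bm1=\bm0$.

With $\bm z=-(s\bm T+\bm H)^{-1}\bm R^\top\bm x$, we have
\[
\bm x^\dagger\bm\Lambda\bm x=\big[\bm x^\dagger\bm L\bm x+2\re(\bm x^\dagger\bm R\bm z)+\bm z^\dagger\bm H\bm z\big]+s\,\bm z^\dagger\bm T\bm z .
\]
The bracket is unchanged if $\bm x$ is replaced by $\bm x'=\bm x-x_g\bm1$. It is therefore at least
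\[
\lambda\|\bm x'\|_2^2-2\sqrt{C_1}\,\|\bm x'\|_2\|\bm z\|_2+(C_2/\lambda)\|\bm z\|_2^2,
\]
which is nonnegative because $C_1<C_2$.
\end{pf}

Choose a \emph{comparison pair} $(\alpha,\gamma)$ of positive numbers with $\gamma^2\ge\alpha$. Let $\gamma_*$ be the minimum of $\gamma$ and all $\gamma_i$. Define
\begin{align*}
p_i(s)&=m_i(s^2+\gamma_is+\alpha_i),&
\eta_i(s)&=\alpha_i-\alpha\frac{s+\gamma_i}{s+\gamma}\qquad(i\ne g),\\
p_g(s)&=m_g\Big(s^2+\gamma_gs+\alpha\frac{s+\gamma_g}{s+\gamma}\Big),&
\eta_g(s)&=0,
\end{align*}
and $\bm\Pi=\diag(p_i)$. The function $\eta_i$ measures the difference between bus $i$ and the comparison pair. We are free to choose $p_g$, because it will multiply $\widetilde\theta_g=0$. With the above choice, for all $i\in\mathcal V$,
\begin{equation}\label{split}
p_i=\frac{s^2+\gamma s+\alpha}{s+\gamma}\,m_i(s+\gamma_i)+m_i\eta_i .
\end{equation}

\begin{lem}{\em Scalar eigenvalue equation.}\label{lem:scalar}
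For $\re s\ge0$, the matrix $\bm\Pi+\bm\Lambda$ is invertible. Let $\bm e_g$ be the unit vector of bus $g$, and put
\[
\bm y(s)=(\bm\Pi+\bm\Lambda)^{-1}\bm e_g,\qquad F(s)=\sum_{i\ne g}m_i\eta_i(s)y_i(s).
\]
Every eigenvalue $s$ of \eqref{lin} with $\re s\ge0$ satisfies $F(s)=1$.
\end{lem}
\begin{pf}
We first show that
\begin{equation}\label{pr}
\re\big(p_i(s)/s\big)\ge m_i\gamma_*\qquad(\re s\ge0,\ s\ne0).
\end{equation}
This is immediate for $i\ne g$. For $i=g$,
\[
\frac{p_g}{m_gs}=s+\frac{\alpha\gamma_g}{\gamma s}+\gamma_g+(\gamma-\gamma_g)\frac{\alpha}{\gamma(s+\gamma)} .
\]
The real part of the last fraction lies in $[0,1]$, which gives \eqref{pr}. By Lemma \ref{lem:volt}, $\re(\bm x^\dagger(\bm\Pi+\bm\Lambda)\bm x/s)>0$ for $\bm x\ne\bm0$. At $s=0$, we have $\bm\Pi\succ0$ and $\bm\Lambda\succeq0$. This proves invertibility.

An eigenvector of \eqref{lin} satisfies $\widetilde{\bm v}=-(s\bm T+\bm H)^{-1}\bm R^\top\widetilde{\bm\theta}$, $\widetilde{\bm\omega}=s\widetilde{\bm\theta}+\widetilde\omega_g\bm1$, and
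\[
(\bm\Pi+\bm\Lambda)\widetilde{\bm\theta}=-\widetilde\omega_g\col\big(m_i(s+\gamma_i)\big).
\]
If $\widetilde\omega_g=0$, then the whole vector vanishes. Hence $\widetilde\omega_g\ne0$. Multiplying by $\bm y^\top$, and using symmetry and $\widetilde\theta_g=0$, we obtain $\sum_im_i(s+\gamma_i)y_i=0$. Since $\bm1^\top\bm\Lambda=\bm0$, we also have $\sum_ip_iy_i=1$. Substituting \eqref{split} gives $F(s)=1$.
\end{pf}

\section{Stability analysis of the closed-loop power system}\label{sec:stable}
We now bound $\bm y$ on the imaginary axis. The separation by a frequency-dependent half-plane used below is a standard device, see \cite{Pates}. For $\Omega\ge0$, define
\[
q=\Big(3+\frac{4\Omega^2}{\gamma_*^2}\Big)^{1/2},\qquad
\chi=\frac{\max_i|p_i(\jj\Omega)|}{\min_i|p_i(\jj\Omega)|},\qquad
\mu=\max_{i\ne g}\frac{m_i|\eta_i(\jj\Omega)|}{|p_i(\jj\Omega)|}.
\]
These functions of $\Omega$ depend only on the bus data and the comparison pair.

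\begin{lem}{\em Amplification by the network.}\label{lem:amp}
Let $s=\jj\Omega$.
\begin{itemize}
\item[(a)] If there are at most $n$ buses, then $\sum_i|p_iy_i|\le q\sqrt{n\chi}$.
\item[(b)] If the network is radial and every bus is within distance $h$ of $g$, then
\[
\textstyle\sum_i|p_iy_i|\le q^h+\nu\sqrt\chi\,q^2 .
\]
\end{itemize}
\end{lem}
\begin{pf}
Let $\psi=\arg(-\Omega+\jj\gamma_*)\in[\pi/2,\pi)$. Let $\Sigma$ be the closed convex cone of complex numbers with argument in $[0,\psi]$. With $\varrho=(\Omega^2+\gamma_*^2)^{1/2}$,
\[
\cos^{-2}(\psi/2)=2\varrho(\varrho+\Omega)/\gamma_*^2\le q^2 .
\]
Projection on the bisector of $\Sigma$ therefore yields
\begin{equation}\label{sector}
\textstyle\sum_k|\zeta_k|\le q\,\big|\sum_k\zeta_k\big|\qquad\text{whenever all }\zeta_k\in\Sigma .
\end{equation}
For $\Omega>0$, we have $\re p_i\ge-m_i\Omega^2$, and \eqref{pr} gives $\im p_i\ge m_i\gamma_*\Omega$. For $\Omega=0$, we have $p_i>0$. In both cases $p_i\in\Sigma\setminus\{0\}$.

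Put $w_i=|p_i|$, $W=\sum_iw_i$, $w_+=\max_iw_i$, $w_-=\min_iw_i$, and $\|\bm x\|_w^2=\sum_iw_i|x_i|^2$. By \eqref{sector} and Lemma \ref{lem:volt}, every $\bm x$ satisfies
\begin{align}
\|\bm x\|_w^2&\le q\,|\bm x^\dagger(\bm\Pi+\bm\Lambda)\bm x|,\label{coer1}\\
\|\bm x\|_w^2+\bm x^\dagger\bm L\bm x&\le q\,|\bm x^\dagger(\bm\Pi+\bm L)\bm x|.\label{coer2}
\end{align}

\emph{Proof of (a).} By \eqref{coer1}, $\|\bm y\|_w^2\le q|y_g|\le q\|\bm y\|_w/\sqrt{w_-}$. Hence
\[
\textstyle\sum_iw_i|y_i|\le\sqrt W\,\|\bm y\|_w\le q\sqrt{n\chi}.
\]

\emph{Proof of (b).} By \eqref{coer2}, the vector $\bm x=(\bm\Pi+\bm L)^{-1}\bm e_g$ exists. We bound $\bm x$ and $\bm y-\bm x$ separately.

Regard $g$ as the root of the tree. Starting from the leaves, define
\[
Y_i=p_i+\sum_{l\text{ child of }i}\big(a_{il}^{-1}+Y_l^{-1}\big)^{-1}.
\]
The set $\Sigma\setminus\{0\}$ is closed under addition, and inversion maps it onto its complex conjugate. By induction, $Y_i$ and all its summands lie in $\Sigma\setminus\{0\}$. Gaussian elimination from the leaves gives $Y_gx_g=1$ and
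\[
Y_lx_l=\big(a_{il}^{-1}+Y_l^{-1}\big)^{-1}x_i
\]
for each child $l$ of $i$. Thus \eqref{sector} implies
\[
|p_ix_i|+\sum_{l\text{ child of }i}|Y_lx_l|\le q\,|Y_ix_i| .
\]
At a leaf, $Y_i=p_i$. By induction on $k$, the sum of $|p_jx_j|$ over a subtree of height at most $k$ with root $i$ is at most $q^k|Y_ix_i|$. In particular,
\begin{equation}\label{tree}
\textstyle\sum_i|p_ix_i|\le q^h .
\end{equation}

Next put $\bm x'=\bm x-x_g\bm1$, $\delta=\|\bm x'\|_2$, and $K=\|\bm x\|_w^2+\lambda\delta^2$. By \eqref{coer2}, $K\le q|x_g|$. The triangle and Cauchy--Schwarz inequalities give
\[
W|x_g|^2\le\big(\|\bm x\|_w+\sqrt{w_+}\,\delta\big)^2\le(1+w_+/\lambda)K .
\]
Therefore $K\le q^2(1+w_+/\lambda)/W$.

The rows $i\ne g$ of $\bm L\bm x'=\bm e_g-\bm\Pi\bm x$ form a system with matrix $\bm L_g$. They give $\lambda\delta\le\|\bm\Pi\bm x\|_2\le\sqrt{w_+}\|\bm x\|_w$, so that $K\ge(\lambda\delta)^2(1+w_+/\lambda)/w_+$. Comparing the two bounds on $K$, we obtain
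\[
\lambda\delta\le q\sqrt{w_+/W}.
\]

Finally, $(\bm\Pi+\bm\Lambda)(\bm y-\bm x)=\bm E\bm x=\bm E\bm x'$, and $\|\bm E\bm x'\|_2\le\nu\lambda\delta$. By \eqref{coer1}, $\|\bm y-\bm x\|_w\le q\nu\lambda\delta/\sqrt{w_-}$. Hence
\[
\textstyle\sum_iw_i|y_i-x_i|\le\sqrt W\,\|\bm y-\bm x\|_w\le\nu\sqrt\chi\,q^2 .
\]
Adding \eqref{tree} proves (b).
\end{pf}

\begin{thm}{\em Closed-loop stability without weak coupling.}\label{thm:cert}
The closed loop of an admissible network is stable if one of the following conditions holds for some comparison pair.
\begin{itemize}
\item[(a)] There are at most $n$ buses, and $\mu q\sqrt{n\chi}<1$ for all $\Omega\ge0$.
\item[(b)] The network is radial with at most $n$ buses, all within distance $h$ of $g$, and
\begin{equation}\label{cert}
\mu\,\min\big\{q\sqrt{n\chi},\ q^h+\nu\sqrt\chi\,q^2\big\}<1\qquad\text{for all }\Omega\ge0 .
\end{equation}
\end{itemize}
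\end{thm}
\begin{pf}
The real rational function $F$ has no pole in $\re s\ge0$. It vanishes at infinity, because $\bm\Pi\sim s^2\diag(m_i)$ while $\bm\Lambda$ and the $\eta_i$ are bounded. By Lemma \ref{lem:amp}, $|F(\pm\jj\Omega)|\le\mu\sum_i|p_iy_i|<1$. The maximum modulus principle gives $|F(s)|<1$ for $\re s\ge0$. Lemma \ref{lem:scalar} then excludes eigenvalues in this half-plane.
\end{pf}

\begin{cor}{\em Matched cost weights.}\label{cor:match}
Let $\alpha>0$ and $\beta>\max_id_i/m_i$. If
\[
C_i^\theta=\alpha m_i,\qquad C_i^\omega=(\beta^2m_i^2-d_i^2)^{1/2}\qquad(i\ne g),
\]
then the closed loop of every admissible network is stable, whatever its size, graph, and reference bus.
\end{cor}
\begin{pf}
By \eqref{gains}, $(\alpha_i,\gamma_i)=(\alpha,(\beta^2+2\alpha)^{1/2})$ for all $i\ne g$. With this comparison pair, $\mu=0$.
\end{pf}

These weights make the controlled frequency dynamics of the non-reference buses proportional to each other, a condition familiar from \cite{Paganini}. No condition is imposed on the reference bus.

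\section{Instability of the closed-loop power system}\label{sec:unstable}
The unstable networks below reduce to a chain with stages $k=0,\dots,h$,
\begin{equation}\label{chain}
M_k\big[(s^2+\bar\gamma_ks)x_k+\bar\alpha_k(x_k-x_0)\big]+A_k(x_k-x_{k+1})+A_{k-1}(x_k-x_{k-1})=0 .
\end{equation}
Here $M_k>0$, $A_0,\dots,A_{h-1}>0$, $A_{-1}=A_h=0$, and $\bar\alpha_0=0$. The inertia grows rapidly along the chain, and all links are tuned to one frequency. Oscillations are then amplified on their way to stage $0$, as in an asymmetric platoon \cite{Herman}, and the reference angle feeds them back to the far end. The scaling in the proof is the classical one for a perturbed Jordan block \cite{Moro}.

\begin{lem}{\em Instability of a tuned chain.}\label{lem:chain}
Fix $h\ge3$. Consider a sequence of chains with a parameter $N\to\infty$ and bounded real $\bar\alpha_k,\bar\gamma_k$. Put $\Delta=|\bar\alpha_h-\bar\alpha_{h-1}|$, and suppose that
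\begin{itemize}
\item[(i)] $M_{k-1}/M_k=O(1/N)$ for $1\le k\le h-1$, and $M_{h-1}/M_h=O(1)$;
\item[(ii)] $A_k(1/M_k+1/M_{k+1})=N+O(1)$ for $0\le k\le h-1$;
\item[(iii)] $|\bar\alpha_{k+1}-\bar\alpha_k|+|\bar\gamma_{k+1}-\bar\gamma_k|=O(\Delta)$ for $1\le k\le h-1$, and $\Delta N^{(h-2)/2}\to\infty$.
\end{itemize}
Then all but finitely many of the chains have a nonzero solution with $\re s>0$.
\end{lem}
\begin{pf}
Suppose that infinitely many do not, and restrict attention to them. By (i) and (ii), $A_k/(NM_k)\to c_k=1$ for $k\le h-2$. After passing to a subsequence, $A_{h-1}/(NM_{h-1})\to c_{h-1}\in(0,1]$, and the sign $\sigma$ of $\bar\alpha_h-\bar\alpha_{h-1}$ is constant.

Put $\rho=(\Delta/N)^{1/h}$. Then $\rho\to0$, and $\rho\sqrt N\to\infty$ by (iii). Let
\[
s=\jj\sqrt N(1+\rho z),\qquad \pi_k=s^2+\bar\gamma_ks+\bar\alpha_k,\qquad t_k=\bar\alpha_k/\pi_k .
\]
All estimates below are uniform for $|z|\le1$. We have
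\begin{equation}\label{piexp}
N/\pi_k=-1+2\rho z+o(\rho).
\end{equation}
With $\phi_k=x_k-x_{k+1}$, equation \eqref{chain} reads
\begin{equation}\label{recover}
x_k=t_kx_0-\frac{A_k\phi_k-A_{k-1}\phi_{k-1}}{M_k\pi_k}.
\end{equation}
In particular, $x_0=-A_0\phi_0/(M_0\pi_0)=(1+o(1))\phi_0$. Taking differences gives, for $0\le k\le h-1$,
\begin{equation}\label{edge}
\Big[1+\frac{A_k}{M_k\pi_k}+\frac{A_k}{M_{k+1}\pi_{k+1}}\Big]\phi_k
=\frac{A_{k-1}}{M_k\pi_k}\phi_{k-1}+\frac{A_{k+1}}{M_{k+1}\pi_{k+1}}\phi_{k+1}+(t_k-t_{k+1})x_0 .
\end{equation}
After substitution of $x_0$, this is a square linear system for $\phi_0,\dots,\phi_{h-1}$. By \eqref{recover}, each of its nonzero solutions yields a nonzero solution of \eqref{chain}.

Set $\phi_k=\rho^k\xi_k$ and divide equation $k$ by $\rho^{k+1}$. By (ii) and \eqref{piexp}, the coefficient on the left tends to $2z$. By (i), the coefficient of the first term on the right is $O(1/(N\rho^2))$, which tends to zero. That of the second term tends to $-c_{k+1}$ for $k\le h-2$, and is zero for $k=h-1$.

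For the last term, $t_0-t_1=O(1/N)=o(\rho)$. For $k\ge1$, condition (iii) gives
\[
t_k-t_{k+1}=\frac{(\bar\alpha_k-\bar\alpha_{k+1})s^2+(\bar\alpha_k\bar\gamma_{k+1}-\bar\alpha_{k+1}\bar\gamma_k)s}{\pi_k\pi_{k+1}}
=\frac{\bar\alpha_{k+1}-\bar\alpha_k+o(\Delta)}{N}.
\]
Since $\Delta/N=\rho^h$, the coefficient of $\xi_0$ in this term tends to $0$ for $k\le h-2$, and to $\sigma$ for $k=h-1$. The limit system is
\[
2z\xi_k=-c_{k+1}\xi_{k+1}\quad(0\le k\le h-2),\qquad 2z\xi_{h-1}=\sigma\xi_0 .
\]
Its determinant is $(2z)^h+(-1)^h\sigma c_{h-1}$. Because $h\ge3$, this polynomial has a zero $z_0$ with $|z_0|\le1/2$ and $\im z_0<0$. By Hurwitz's theorem on uniform limits of analytic functions, the determinants of the scaled systems have zeros $z\to z_0$. At these zeros, $\re s=-\rho\sqrt N\,\im z>0$ eventually, a contradiction.
\end{pf}

We say that a network has \emph{level data} if the data of a bus depend only on its depth $\ell$. We then write $(\alpha^{(\ell)},\gamma^{(\ell)})$ for the values \eqref{gains} of a non-reference bus with the data of depth $\ell$.

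\begin{lem}{\em Realization by a radial network.}\label{lem:real}
Let $D\ge2$, $0\le r\le D$, and $h=D+r\ge3$. Consider a sequence of integers $N\to\infty$ and of level data in a fixed compact subset of $(0,\infty)^4$. Put $\Delta=|\alpha^{(D)}-\alpha^{(D-1)}|$. Suppose that the pairs $(\alpha^{(\ell)},\gamma^{(\ell)})$ differ from each other by $O(\Delta)$, and that $\Delta N^{(h-2)/2}\to\infty$.

Then, for all but finitely many terms, there is an unloaded radial network with these data, depth $D$, reference bus at depth $r$, and at most $2hN^{h-1}$ buses, whose closed loop is unstable.
\end{lem}
\begin{pf}
Take a path $g=i_0,i_1,\dots,i_r$ which ends at the root. Build the tree from the following sets.
\begin{itemize}
\item $S_0=\{g\}$.
\item For $1\le k\le r$, the set $S_k$ consists of $i_k$ and $N^k$ new children of $i_k$. These children are attached by lines of susceptance $B$.
\item $S_{r+1}$ consists of $N^{r+1}$ further children of the root.
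\item For $r+1\le k\le h-2$, each bus of $S_k$ has $N$ children, which form $S_{k+1}$.
\item Each bus of $S_{h-1}$ has one child. These children form $S_h$.
\end{itemize}
The sets $S_{h-1}$ and $S_h$ lie at depths $D-1$ and $D$, and there are at most $2hN^{h-1}$ buses. Let $M_k$ be the total inertia of $S_k$. Let $\bar\alpha_k,\bar\gamma_k$ be the inertia-weighted means of $\alpha_i,\gamma_i$ over $S_k$. Give the lines between $S_k$ and $S_{k+1}$ equal susceptances with sum $A_k=N/(1/M_k+1/M_{k+1})$. Conditions (i)--(iii) of Lemma \ref{lem:chain} hold. Thus, eventually, \eqref{chain} has a nonzero solution at some $s_0$ with $\re s_0>0$. Fix such a term of the sequence.

Write $\bm L=\bm L_0+B\bm L_1$, where $\bm L_1$ is the unweighted Laplacian of the lines inside $S_1,\dots,S_r$. Put
\[
\bm Z(s)=\diag\big(m_i(s^2+\gamma_is+\alpha_i)\big)-\col(m_i\alpha_i)\,\bm e_g^\top+\bm L_0 .
\]
Let the columns of $\bm U$ be an orthonormal basis of $\ker\bm L_1$. This kernel consists of the vectors which are constant on each of $S_1,\dots,S_r$.

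Extend the solution of the chain to a vector $\bm x$ which equals $x_k$ on $S_k$. By \eqref{chain}, the entries of $\bm Z(s_0)\bm x$ sum to zero over each $S_k$. For $k=0$ and for $k>r$, they are equal within $S_k$, and so they vanish. Hence $\bm U^\top\bm Z(s_0)\bm x=\bm0$. Thus $s_0$ is a zero of the polynomial $\det(\bm U^\top\bm Z(s)\bm U)$, whose leading coefficient is positive.

As $B\to\infty$, the polynomial $B^{-\operatorname{rank}\bm L_1}\det(\bm Z(s)+B\bm L_1)$ converges coefficientwise to a positive multiple of $\det(\bm U^\top\bm Z(s)\bm U)$. This is seen in an orthonormal eigenbasis of $\bm L_1$. By Hurwitz's theorem, for a large finite $B$ there are $s$ with $\re s>0$ and $\bm x\ne\bm0$ such that $(\bm Z(s)+B\bm L_1)\bm x=\bm0$. Since $\bm R=\bm0$,
\begin{equation}\label{eigvec}
\widetilde{\bm\theta}=\bm x-x_g\bm1,\qquad\widetilde{\bm\omega}=s\bm x,\qquad\widetilde{\bm v}=\bm0
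\end{equation}
is an eigenvector of \eqref{lin} with eigenvalue $s$.
\end{pf}

\begin{thm}{\em Instability for fixed level data.}\label{thm:unstable}
Let $D\ge2$, and fix level data with $\alpha^{(D)}\ne\alpha^{(D-1)}$.
\begin{itemize}
\item[(a)] If $0\le r\le D$ and $D+r\ge3$, then some admissible radial network with these data, depth $D$, and reference bus at depth $r$ has an unstable closed loop.
\item[(b)] Let $D\ge3$. Consider the unloaded complete $N$-ary tree of depth $D$ with the root as reference bus, in which the susceptance of each line equals the inertia coefficient of its upper bus. Its closed loop is unstable for all large $N$.
\end{itemize}
\end{thm}
\begin{pf}
Part (a) is Lemma \ref{lem:real} with constant data. For (b), let $m^{(k)}$ be the inertia at depth $k$. Vectors which are constant on each level lead to \eqref{chain} with $h=D$, $M_k=N^km^{(k)}$, and $A_k=NM_k$. Lemma \ref{lem:chain} applies, and \eqref{eigvec} is an eigenvector.
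\end{pf}

\begin{rem}
In \cite{WSL}, the inertia decreases strictly from each level to the next lower one. With a common angle weight $C^\theta$, the condition $\alpha^{(D)}\ne\alpha^{(D-1)}$ then always holds, however small that weight is and however large the damping is.

The unstable modes have frequency of order $\sqrt N$, and the networks of Lemma \ref{lem:real} contain strong lines. These are worst-case results for the model \eqref{model}, which omits line dynamics and fast converter dynamics.
\end{rem}

\section{Mismatch tolerance of the multilevel power system}\label{sec:tolerance}
The conditions of Sections \ref{sec:stable} and \ref{sec:unstable} agree up to a constant factor.

\begin{thm}{\em Exact order of the tolerance.}\label{thm:main}
Fix positive nominal data. Let $D\ge2$, $0\le r\le D$, and $h=D+r$. There are constants $c,C>0$ such that the tolerance of Definition \ref{def:tol} satisfies
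\begin{equation}\label{law}
c\,n^{-\frac{h-2}{2h-2}}\le\varepsilon^*(n,D,r)\le C\,n^{-\frac{h-2}{2h-2}}\qquad\text{for all }n\ge2 .
\end{equation}
The constant $c$ depends only on the nominal data, and $C$ depends also on $D$ and $r$.
\end{thm}
\begin{pf}
\emph{Lower bound.} Use as comparison pair the values \eqref{gains} of a nominal non-reference bus. They satisfy $\gamma^2>2\alpha$. For mismatch $\varepsilon\le1/2$, all bus data lie in a fixed compact subset of $(0,\infty)^4$. For $i\ne g$,
\[
|p_i(\jj\Omega)|^2=m_i^2\big(\Omega^4+(\gamma_i^2-2\alpha_i)\Omega^2+\alpha_i^2\big),\qquad
|\eta_i(\jj\Omega)|\le|\alpha_i-\alpha|+\frac\alpha\gamma|\gamma_i-\gamma| .
\]
Together with \eqref{split} for $i=g$, the first formula shows that every $|p_i(\jj\Omega)|$ lies between two positive constant multiples of $1+\Omega^2$. The same holds for $q^2$. The second formula gives $\eta_i=O(\varepsilon)$. Hence $\chi=O(1)$ and $\mu=O(\varepsilon/q^2)$, uniformly in $\Omega$.

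Since $q\ge1$ and $h\ge2$, the left side of \eqref{cert} is at most
\[
K_0\varepsilon\min\Big\{\frac{\sqrt n}{q},\,q^{h-2}\Big\}
\le K_0\varepsilon\Big(\frac{\sqrt n}{q}\Big)^{\frac{h-2}{h-1}}\big(q^{h-2}\big)^{\frac1{h-1}}
=K_0\varepsilon\,n^{\frac{h-2}{2h-2}},
\]
where $K_0\ge1$ depends only on the nominal data. Every bus is within distance $h$ of $g$. Theorem \ref{thm:cert}(b) gives the lower bound with $c=1/(2K_0)$.

\emph{Upper bound.} For $h=2$, it holds because $\varepsilon^*\le1/2$. Let $h\ge3$, and suppose that it fails. Then, along some sequence $n\to\infty$, the numbers $\varepsilon=\varepsilon^*(n,D,r)/2$ satisfy $\varepsilon n^{(h-2)/(2h-2)}\to\infty$.

Give the buses at depth $\ell$ the inertia $(1-\varepsilon\ell/D)m$, and keep all other data nominal. The mismatch is at most $\varepsilon$. The pairs $(\alpha^{(\ell)},\gamma^{(\ell)})$ differ by $O(\varepsilon)$, and $\Delta\ge\varepsilon C^\theta/(mD)$. With $N=\lfloor(n/(2h))^{1/(h-1)}\rfloor$, we have $\Delta N^{(h-2)/2}\to\infty$. Lemma \ref{lem:real} gives an admissible network with at most $n$ buses and an unstable closed loop. This contradicts $\varepsilon<\varepsilon^*(n,D,r)$.
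\end{pf}

\begin{rem}
By the same estimates and Theorem \ref{thm:cert}(a), mismatch at most $cn^{-1/2}$ guarantees stability of every admissible network with at most $n$ buses, including meshed ones. The exponent in \eqref{law} tends to $1/2$ as $h\to\infty$. Hence $1/2$ cannot be replaced by a smaller exponent in this statement.
\end{rem}

\section{Power system of Levels 3, 4, and 5}\label{sec:three}
For the three dynamic levels of \cite{WSL}, Theorem \ref{thm:main} gives the following orders.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Reference bus & Level 5 & Level 4 & Level 3\\\hline
Order of the tolerance & $1$ & $n^{-1/4}$ & $n^{-1/3}$\\\hline
\end{tabular}
\end{center}
The difference already appears for the bus data of Example 3 in the report which accompanies \cite{WSL}. That example has its reference bus at Level 3. We use only its bus data, because its network is lossy.

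\begin{prop}{\em Effect of the reference bus.}\label{prop:data}
Let the inertias at Levels 5, 4, and 3 be $0.3$, $0.2$, and $0.1$. Let $d_i=0.2$, $C_i^\theta=1/3$, and $C_i^\omega=1$. If the reference bus is at Level 5, then every admissible radial network on these levels has a stable closed loop. If it is at Level 4 or at Level 3, then some admissible radial network on these levels has an unstable closed loop.
\end{prop}
\begin{pf}
The pairs $(\alpha_i,\gamma_i^2)$ of non-reference buses are $(5/3,88/3)$ at Level 4 and $(10/3,332/3)$ at Level 3. The second claim follows from Theorem \ref{thm:unstable}(a).

For the first claim, take $(\alpha,\gamma)=(5/2,8)$ and write $X=\Omega^2$. Then $\gamma_*^2=\gamma_g^2=104/9$, so $q^2\le\frac9{26}(X+9)$. For $i\ne g$, we have $|\alpha_i-\alpha|=5/6$ and $|\alpha_i\gamma-\alpha\gamma_i|<5/12$. Hence
\[
|\eta_i|^2\le\frac{25}{36}\cdot\frac{X+1/4}{X+64},\qquad
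\frac{|p_i|^2}{m_i^2}\ge X^2+26X+\frac{25}9 .
\]
Comparing coefficients shows that $(X+\frac14)(X+9)^2\le(X+64)(X^2+26X+\frac{25}9)$. Thus $\mu q^2\le15/52$.

At Levels 5, 4, and 3, the polynomials $(X+64)|p_i|^2$ are
\begin{gather*}
(0.09X+1.04)(X^2+59X+6.25),\\
(X+64)(0.04X^2+1.04X+\tfrac19),\qquad (X+64)(0.01X^2+1.04X+\tfrac19).
\end{gather*}
Their corresponding coefficients differ by a factor of at most $9$, so $\chi\le3$. With $h=2$, the left side of \eqref{cert} is at most $\frac{15}{52}(1+\sqrt3)<1$.
\end{pf}

The unstable networks used in this proof are unloaded, and so they are admissible for every reference bus. Each of them therefore becomes stable when the reference is moved to Level 5. For widely different bus data, however, a reference at Level 5 is not sufficient.

\begin{prop}{\em An unstable network with 111 buses.}\label{prop:111}
Consider the unloaded tree with one Level-5 bus, which is the reference bus, ten Level-4 buses, and ten Level-3 buses below each Level-4 bus. Let the inertias at these levels be $30$, $26$, and $1$. Let $d_i=0.6$, $C_i^\theta=12$, and $C_i^\omega=0.8$. Let the upper lines have susceptance $60$ and the lower lines susceptance $13$. Then the open loop is locally asymptotically stable, and the closed loop is unstable.
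\end{prop}
\begin{pf}
The network is admissible, which gives the first claim. By \eqref{gains}, the values of $m_i\gamma_i$ are $1$, $25$, and $5$. For vectors which are constant on each level, the eigenvalue equations are
\[
\begin{bmatrix}
30s^2+s+600&-600&0\\
-72&26s^2+25s+202&-130\\
-12&-13&s^2+5s+25
\end{bmatrix}
\begin{bmatrix}x_0\\x_1\\x_2\end{bmatrix}=\bm0 .
\]
The determinant equals $s$ times
\[
780s^5+4676s^4+45065s^3+143027s^2+645435s+768360 .
\]
The first column of the Routh array of this quintic, with three entries rounded, is
\[
780,\quad4676,\quad2.1\cdot10^4,\quad2.9\cdot10^4,\quad-4.5\cdot10^4,\quad768360 .
\]
It has two sign changes. Hence two zeros have positive real part, and \eqref{eigvec} gives the corresponding eigenvectors.
\end{pf}

\section{Conclusion}\label{sec:conclusion}
The Hurwitz property assumed in \cite{WSL} does not follow from open-loop stability and local optimality of the controllers. For admissible lossless radial networks of depth at most $D\ge2$, the tolerable mismatch has order $n^{-(h-2)/(2h-2)}$, where $h$ is $D$ plus the depth of the reference bus. Among these architectures, only three levels with the reference bus at the top have a tolerance independent of the size. In all cases, matched cost weights guarantee stability without additional real-time communication.

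The corresponding orders for lossy lines, and for networks with a prescribed bound on the total susceptance at each bus, remain to be determined.

\end{document}
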